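# Quantum capacitance of a many-channel RC circuit beyond mean field – The $g^3e^{-g/2}$ law for the effective charging energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum RC circuit made of a metallic cavity and a many-channel tunnel contact of dimensionless conductance $g$, as described by the Ambegaokar–Eckern–Schön functional integral. At integer gate charge, for large $g$ and temperatures $T\le E_Ce^{-3g}$, we prove that the effective charging energy lies between two constant multiples of $g^3e^{-g/2}E_C$. The interaction therefore generates a quantum capacitance of order $g^{-3}e^{g/2}$ times the geometric one. This establishes the long-debated power of $g$. The proof controls the running conductance to two loops and the instantons of all sizes, without using any expansion.

## Introduction

Büttiker, Thomas and Prêtre [1] wrote the capacitance of a quantum RC circuit as $1/C_\mu=1/C_{\rm geo}+1/C_q$. Grabsch and Texier [2] obtained the joint statistics of $C_q$ and of the charge relaxation resistance for a chaotic cavity with $N\gg1$ open channels. Both works treat the interaction in the Thomas–Fermi approximation. There $C_q$ is of order $e^2/\Delta$, so $1/C_q$ vanishes with the level spacing $\Delta$.

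This approximation ignores the discreteness of charge. We ask what is left of $1/C_q$ when the charging energy $E_C=e^2/C_{\rm geo}$ is treated exactly. We consider tunnel contacts rather than the ideal contacts of [2], with $\Delta\to0$ and $N\to\infty$ at fixed conductance $ge^2/h$. The standard model for this limit is that of Ambegaokar, Eckern and Schön [3], which we take as our starting point. The answer is expressed through an effective charging energy $E_C^*$.

Calculations of $E_C^*/E_C$ agreed on the factor $e^{-g/2}$, which comes from Korshunov's instanton [4], but gave prefactors ranging from $g$ to $g^{6.5}$ [5–8]. The power $g^3$ of Wang and Grabert [6] also follows from the solution proposed by Lukyanov and Zamolodchikov [9], and it is supported by the simulations of Lukyanov and Werner [10]. These arguments are not proofs. The difficulty is that instantons of all sizes contribute equally, up to a scale where the coupling is strong. The published rigorous work known to us concerns the two-point function of the related inverse-square spin chain [11].

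## Main results

Set $\hbar=E_C=1$ and $L=1/T$. Let $\phi$ be Brownian motion on $[0,L]$, with $\phi_0$ uniform, conditioned on $\phi_L-\phi_0=2\pi W$ with $W\in\mathbb Z$. Put $u=e^{i\phi}$. The average $\langle\cdot\rangle$ includes the weight
$$\exp\iint_{[0,L]^2}J_0(s-t)\cos(\phi_s-\phi_t)\,ds\,dt,\qquad J_0(t)=\frac g{4\pi^2}\sum_{k\in\mathbb Z}\frac1{(t+kL)^2}.\tag1$$
It is defined by replacing $|t+kL|$ with $|t+kL|+a$, normalising, and letting $a\to0$.

At gate charge $q$ the partition function is proportional to $\langle e^{2\pi iqW}\rangle$. At integer $q$ this gives
$$\frac{E_C^*}{E_C}=\chi:=\frac{\langle(2\pi W)^2\rangle}L,\qquad C_\mu=(1-\chi)C_{\rm geo},\qquad C_q=\frac{1-\chi}\chi C_{\rm geo}.\tag2$$

**Theorem.** *There are absolute constants $c,C,g_0>0$ such that, for all $g\ge g_0$ and $L\ge e^{3g}$,*
$$c\,g^3e^{-g/2}\le\chi\le C\,g^3e^{-g/2}.\tag3$$

To see where the power comes from, extend $X=\sqrt g\,u$ harmonically to $z=x+iy$, $y>0$. Put $A(z)=|X(z)|^2$ and call $\gamma(y)=\langle A(z)\rangle$ the running conductance. Let
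$$\Lambda=\ln g,\qquad\nu=g^2e^{-g/2},\qquad h=e^{(g-\Lambda^{20})/2},\qquad y_1=gh.$$
Under the assumptions of the theorem, we show that
$$\gamma e^{-\gamma/2}\asymp\nu y\qquad(1/g\le y\le y_1).\tag4$$
This is the integrated form of the two-loop flow predicted in [7,12].

The winding number counts the zeros of $X$ with signs. These zeros are the instantons, and their weight is of order $\gamma e^{-\gamma/2}dx\,dy/y^2\asymp\nu\,dx\,dy/y$. Integrating over $0\le\ln y\lesssim g/2$ gives $g\nu$.

Below, $g$ is large and $c,C$ denote absolute constants. We sometimes move $g$ by $O(1)$, keeping $\Lambda$, $h$ and the other auxiliary scales fixed. Distances $|s-t|$ are taken on the circle. We write the hyperbolic area as $d\mu=dx\,dy/y^2$. On the cylinder, $y$ should be replaced here by $\frac L{2\pi}\sinh\frac{2\pi y}L$. For $y\le e^g$ this is a relative change $O(e^{-4g})$, which we do not display.

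## Correlation inequalities

We need the slightly larger family of kernels
$$J=J_0+\epsilon J_1,\qquad J_1(t)=\frac g{4\pi^2}\sum_k\frac1{(t+kL)^2+h^2},\qquad|\epsilon|\le\Lambda^{-29}.\tag5$$
Write $G(s-t)=\langle\cos(\phi_s-\phi_t)\rangle$. The inequalities below are proved for $a>0$ and bounded kernels, and then passed to the limit.

**Monotonicity.** For real $f$, the average $\langle\cos\int f\,d\phi\rangle$ is nonnegative and nondecreasing in the kernel $J(s,t)\ge0$ [13,14]. Ginibre's duplication argument applies because the sum and difference of two Brownian motions are independent and equally distributed. The periodicity constraint is a limit of ferromagnetic weights $e^{t\cos(\phi_L-\phi_0)}$.

Thus $G\ge0$ increases with $J$, while $\chi$ decreases. Monotonicity in $a$, with the tightness given by (7), also shows that the limit $a\to0$ exists.

**Currents.** For a Hermitian kernel $k$, expand $\exp\iint k\,\bar u_su_t$ in powers of $k$. The Brownian averages are nonnegative, so replacing $k$ by $|k|$ increases the partition function (compare [15]). By convexity,
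$$\ln\Big\langle\exp\iint k\,\bar u_su_t\Big\rangle\le\iint|k|\,G_{J+|k|}.\tag6$$

Call $B=\iint\alpha(s,t)\sin(\phi_s-\phi_t)+\int f\,d\phi$ a *current*, where $\alpha$ is real and antisymmetric. Put $[B]^2=\iint\alpha^2/J+\int f^2$. A Cameron–Martin shift turns $\int f\,d\phi$ into phases. Since $|J+i\alpha|\le J+\alpha^2/2J$, the same expansion gives
$$\langle e^{B}\rangle\le e^{[B]^2/2},\qquad\langle B^2\rangle\le\iint\alpha^2G/J+\int f^2.\tag7$$
The second bound follows by expanding the comparison of partition functions to second order.

**Gaussian domination.** Before periodisation, the kernel (5) is proportional to the Laplace transform of $\omega+\epsilon\sin(\omega h)/h\ge0$. The measure is therefore reflection positive. In particular, $G$ is convex on $[0,L]$ and decreasing on $[0,L/2]$.

For a reflection-positive ring of unit spins with energy $\frac12(u,\mathcal Au)$, Gaussian domination [16] states that $\langle e^{(f,\mathcal Au)}\rangle\le e^{(f,\mathcal Af)/2}$. Discretise time and pass to the limit. Laplace transforms of linear forms in $X$ that vanish on constants are then bounded by those of a Gaussian field $\Gamma$. Its two independent real components have spectral density $1/\mathcal A$, where
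$$\mathcal A(\omega)=\frac{\omega^2}g+\frac{|\omega|}{2\pi}+\epsilon\frac{1-e^{-|\omega|h}}{2\pi h}.\tag8$$

Let $Q\ge0$ be a quadratic form vanishing on constants. Its *eigenvalues* $q_i$ and its *trace* always refer to the covariance of $\Gamma$. If all $q_i\le q_*<1$, a Gaussian linearisation gives
$$\ln\langle e^{Q(X)/2}\rangle\le-\frac12\sum_i\ln(1-q_i)\le\frac{\operatorname{tr}Q}{2q_*}\ln\frac1{1-q_*}.\tag9$$

**Odd observables.** Let $O(x)$ be real, stationary, and odd under time reflection about $x$. Let $d(R)$ be its $L^2$ distance from the functions of $u|_{[x-R,x+R]}$. Put $\mathcal N(O)=L^{-1/2}\|\int_0^LO\|_2$. Then
$$\mathcal N(O)\le CR^{-1/2}\Big\|\int_0^RO\Big\|_2+C\sum_{k\ge0}(2^kR)^{1/2}d(2^kR).\tag{10}$$

Suppose first that $d(R)=0$. Reflection about $x/2$ sends $O(0)$ to $-O(x)$, so $\langle O(0)O(x)\rangle\le0$ for $2R\le|x|\le L/2$. Hence $\mathcal N(O)^2\le4R\|O\|_2^2$.

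In general, let $O_R(x)$ be the conditional expectation of $O(x)$ given $u|_{[x-R,x+R]}$. Apply the special case to the moving average of $O_R$ over length $R$, and to each $O_{2^{k+1}R}-O_{2^kR}$. This proves (10).

## Conformal frames and concentration

Fix $z$, with Poisson kernel $P_z$. Let $b=e^{i\psi}$ be the Blaschke factor of the cylinder that vanishes at $z$, normalised by $b(x)=-1$. For $L=\infty$ it is $(t-z)/(t-\bar z)$. We have
$$\dot\psi=2\pi P_z,\qquad J_0(s-t)\,|b(s)-b(t)|^2=gP_z(s)P_z(t).$$

Use $w=b(z')$ as a disc coordinate and expand $X=\sum_nX_nb^n$ on the boundary. Then $A=|X_0|^2$, and the action associated with (1) is formally $\frac12\sum|n||X_n|^2$. Moreover,
$$y^2\Delta A=\sigma:=|X_1|^2+|X_{-1}|^2,\qquad y^2|\nabla A|^2=D:=|\bar X_0X_1+\bar X_{-1}X_0|^2.$$
Gaussian domination and the monotonicity of $G$ give
$$\|\sigma\|_p\le C_p,\quad 0\le y^2\gamma''\le C,\quad 0\le-y\gamma'\le C,\quad g-\gamma(y)\le C\sqrt{gy},\quad gG(t)\le C\gamma(|t|).\tag{11}$$

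Write $m=\gamma/g$. Call the model *regular* if changing $g$ to $g\pm g^{-3}$ changes $m(e^i)$ by at most $1/g$ for every integer $|i|\le g$. The sum $\sum_im(e^i)$ is monotone and at most $2g+1$. For each $\epsilon$, Markov's inequality therefore shows that the irregular couplings have measure $O(1/g)$ in a unit interval.

Call a regular model *doubly regular* if the same bound holds for the change $\epsilon\to\epsilon\pm\Lambda^{-80}$, at the heights $he^i$ with $0\le i\le\Lambda^{20}$. We work in two settings:

* **(a)** The model is regular, $K=g^6$, $\theta=cg^2$, and $1/g\le y\le e^{g/2}$.
* **(b)** The model is doubly regular, $K=\Lambda^{130}$, $\theta=c\Lambda^{50}$, and $y_1\le y\le e^{g/2}$.

Put $\lambda=\ln K$ and $\kappa=1-1/K$, and let $\oint$ denote the average over $|\zeta|=1$. For $0\le f\le1$, define $M_f=\oint f(\zeta)A(\kappa\zeta)$.

This is an integral of $\cos(\phi_s-\phi_t)$ against a nonnegative kernel. By the semigroup property of the Poisson kernel, that kernel is at most $CJ_0/K$. It is also at most $CgK/y^2$, and hence at most $CJ_1/K$ when $y\ge Kh$.

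Tilting the measure by $e^{tM_f}$, $|t|\le\theta$, thus keeps the coupling between the two neighbouring models in the definition of regularity. By monotonicity and (11), the mean of $M_f$ moves by at most a constant. Chernoff's bound gives
$$\mathbb P(|M_f-\langle M_f\rangle|>C)\le2e^{-\theta}.\tag{12}$$

Define
$$V(\zeta)=X(\kappa\zeta)-X_0,\qquad Q=\oint|V|^2,\qquad U=2\operatorname{Re}\bar X_0V,\qquad\delta=A-\gamma.$$
Then $A=M_1-Q$ and $U=A(\kappa\zeta)-A-|V|^2$. The forms $Q$ and $|V(\zeta)|^2$ have trace $O(\lambda)$. By (9) and (12),
$$\mathbb P(|\delta|>C\lambda+t)\le e^{-t/4}+2e^{-\theta},\qquad\mathbb P(|V(\zeta)|^2>t\lambda)\le Ce^{-ct}.\tag{13}$$

The first bound also holds at each point of the circle $|w|=\kappa$, where $\gamma$ differs from $\gamma(y)$ by $O(\lambda)$. The first Fourier coefficient of $U$ has modulus $\kappa\sqrt D$. Hence
$$\|\delta\|_p+\|Q\|_p+\|U(\zeta)\|_p+\|\sqrt D\|_p\le C_p\lambda.\tag{14}$$

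## Ward identities and running conductance

Let $S$ be the full action, including $\frac12\int\dot\phi^2$. For smooth periodic $e^{if}$, the Cameron–Martin formula reads
$$\langle F(u)\rangle=\big\langle F(e^{if}u)\,e^{-[S(e^{if}u)-S(u)]}\big\rangle.\tag{15}$$
The nonlocal part of the exponent is a quadratic form bounded on $L^2$ uniformly in $a$, because the corresponding multiplier is uniformly Lipschitz. So (15) and its derivative in $f$ survive the limit $a\to0$.

Introduce
$$j=\bar X_{-1}X_0-\bar X_0X_1,\qquad r=\sum_{n\ge1}(\bar X_{-n-1}X_{-n}-\bar X_nX_{n+1}),\qquad I=\sum_n\operatorname{sgn}(n)|X_n|^2.$$

**Lemma 1.** *In either setting, if $\lambda\le\gamma\le\sqrt K$, then $\langle|r|^2+I^2\rangle\le C\lambda^3/\gamma$.*

*Proof.* Define $r'$ and $I'$ by replacing $X_n$ with $V_n=\kappa^{|n|}X_n$. Both are at most $Q$ in modulus. The identity $U_n=\bar X_0V_n+X_0\bar V_{-n}$ gives
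$$\sqrt A\,\max(|r'|,|I'|)\le2\Big(Q\oint U^2\Big)^{1/2}.\tag{16}$$
Writing $\gamma=A-\delta$ and using (14), we get $\gamma\langle|r'|^2+I'^2\rangle\le C\lambda^3$.

The difference $I-I'$ is a current, and so are the real and imaginary parts of $j+r-\kappa j-r'$. Use $\psi_s,\psi_t$ as variables and put $\ell=|\sin\frac12(\psi_s-\psi_t)|$. Summing geometric series bounds the kernels of these currents by $Cg\ell^{-1}\min(1,(K\ell)^{-2})$. In the same variables $J\asymp g\ell^{-2}$. Thus
$$[I-I']^2\le Cg/K.\tag{17}$$
Since $|s-t|\ge cy\ell$, (11) gives $gG(s-t)\le C(\gamma+\ln(2/\ell))$. By (7), each of these currents has mean square at most $C(\gamma+\lambda)/K$. ∎

**Proposition 2.** *Relation (4) holds for all the kernels (5). In a doubly regular model it extends up to the height $y_2$ at which $\gamma(y_2)=\sqrt\Lambda$.*

*Proof.* We first work in setting (a), at heights where $\gamma\ge\lambda^4$.

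Let $\partial$ be the complexified phase variation $\partial u=bu$, $\partial\bar u=-b\bar u$. Then $\partial X_n=X_{n-1}$ and $\partial\bar X_n=-\bar X_{n+1}$. The sums telescope, giving
$$\partial A=\bar j,\qquad\partial j=\sigma-2A,\qquad\partial r=-\sigma,\qquad-2\partial S=\overline{j+r+\xi}.$$
Here $\xi$ collects the contributions of the kinetic term and of $\epsilon J_1$. By (7), their mean squares are at most $C/y$ and $C\epsilon^2\int\min(1,t^4/h^4)P_{2iy}(t)\,gG(t)\,dt$ respectively. Therefore
$$\|\xi\|_2\le C\eta\sqrt\gamma,\qquad\eta:=(y\gamma)^{-1/2}+|\epsilon|\min(1,y/h)^{1/2}.$$

Apply $\langle F\,\partial S\rangle=\langle\partial F\rangle$ to $F=j-r$ and to $F=\delta j$. With Lemma 1 and (14), the real parts give
$$\langle|j|^2\rangle=4\gamma-4\langle\sigma\rangle+O(\lambda^3/\gamma+\gamma\eta),\qquad\langle(\delta+2)|j|^2\rangle=O(\lambda^3+\lambda\gamma\eta).$$
Now substitute $|j|^2=2(\gamma+\delta)\sigma-D$. The second relation becomes
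$$\langle\delta\sigma\rangle=-2\langle\sigma\rangle+O(\lambda^3/\gamma+\lambda\eta).$$
The first then becomes
$$y^2\gamma''=\langle\sigma\rangle=2+\frac{\langle D\rangle}{2\gamma}+O(\lambda^3/\gamma^2+\eta).\tag{18}$$

On $[y,\gamma^2y]$, we have $\gamma(y')=\gamma(y)+O(\ln(y'/y))$ and $\eta(y')\le C\eta(y)\sqrt{y'/y}$. Integrating (18) over this interval gives $-y\gamma'=2+O(\lambda^2/\gamma+\eta)$.

To find $\langle D\rangle$, put $v=\langle\delta^2\rangle$ and average the Laplacian of $\delta^2$:
$$\langle D\rangle=\tfrac12y^2v''+(y\gamma')^2-\langle\delta\sigma\rangle=\tfrac12y^2v''+8+O(\lambda^3/\gamma+\lambda\eta).$$
By (14), $v+|yv'|\le C\lambda^2$. So $\tilde\gamma=\gamma-v/4\gamma$ satisfies $y^2\tilde\gamma''=2+4/\gamma+O(\lambda^3/\gamma^2+\eta)$. The same integration yields
$$-y\tilde\gamma'=2+\frac4\gamma+O(\lambda^3/\gamma^2+\eta).$$

Hence $H=\tilde\gamma/2-\ln\tilde\gamma+\ln y$ has $yH'=O(\lambda^3/\gamma^2+\eta)$. The integral of this error with respect to $\ln y$ is bounded, because $-y\gamma'\ge1$ for $y\ge C/g$ and $|\epsilon|\Lambda^{20}\le1$. By (11), $H(1/g)=g/2-2\ln g+O(1)$.

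This proves (4) as long as $\gamma\ge\lambda^4$ and $\gamma^2y\le e^{g/2}$. By (4) itself, neither condition fails before $y_1e^{\Lambda^2}$. Monotonicity in $g$ removes the regularity assumption. In particular, for all the kernels (5),
$$\tfrac12\Lambda^{20}\le\gamma(y_1)\le\gamma(h)\le2\Lambda^{20}.\tag{19}$$

By (19), Lemma 1 now applies in setting (b). The same argument there continues (4) from $y_1$ to $y_2$. ∎

Doubly regular models exist. By (19), $\sum_i\gamma(he^i)\le C\Lambda^{40}$, and this sum is monotone in $\epsilon$. The additional condition therefore fails on a fraction $O(\Lambda^{-10})$ of the interval $[-\Lambda^{-30},0]$.

## Weight of an instanton

From now on the model is regular and $-\Lambda^{-30}\le\epsilon\le0$.

**Rough bounds.** The inequality $Q\le\sum|n||X_n|^2$ shows that the eigenvalues of $Q$ are at most $1$ when $\epsilon=0$. The correction due to $\epsilon$ is at most $1/\gamma$. For $y\ge he^{-\Lambda^2}$ this follows from (19). For smaller $y$, note that the correction to $1/\mathcal A$ is at most $Ch^{-1/2}|\omega|^{-3/2}$, and so contributes a trace at most $g^C\sqrt{y/h}$. The same remark applies to the other forms used below.

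Write $e^{-A/2}\le e^{-(1-2/\gamma)(M_1-Q)/2}$. Outside the event in (12), $M_1\ge\gamma-C$ and $\sigma\le CM_1\le C\gamma$. So (9) gives, in either setting and in the range of Proposition 2,
$$\langle(1+\sigma)^2e^{-A/2}\rangle\le e^{-\gamma/2+C\lambda^2}.\tag{20}$$

Next take two points with $1/g\le y\le y'\le y_1$. The covariance of their fields $V$, computed for $\Gamma$, is at most $g^Cy/(y'+|x-x'|)$. This follows by bounding its Fourier sum directly, and again after one summation by parts.

At hyperbolic distance at least $C_1\Lambda$, with $C_1$ large, this covariance is less than $g^{-2}$. We may then apply (9) to the sum of the two forms, obtaining
$$\langle e^{-A(z)/2-A(z')/2}\rangle\le e^{-\gamma(y)/2-\gamma(y')/2+C\Lambda^2}.\tag{21}$$

Finally let $y\le\Lambda^{-3}$. Hardy's inequality bounds the form $\sum_{n\ne0}|X_n|^2=g-A$ by $Cy\int|\dot X|^2$. By (8), its eigenvalues are at most $(1+c/gy)^{-1}$; for $y\le g^{-2}$ the kinetic term alone gives this. Its trace is at most $C\min(\Lambda,\sqrt{gy})$. Applying (9) to $1+c/(2gy)$ times this form gives
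$$\mathbb P(A\le4)\le e^{-g/2+C\Lambda^2-c'/y}.\tag{22}$$

**Sharp bound.** The loss $e^{C\Lambda^2}$ must be removed on the strip $\mathcal S=\{\Lambda^{-3}\le y\le y_1\}$. Put $\Pi(z)=(\gamma+\sigma)e^{-2A}$.

**Proposition 3.** *Let $z\in\mathcal S$, and let $\mathcal B$ be the hyperbolic ball of radius $C_1\Lambda$ about $z$. Then*
$$\Big\langle\Pi(z)\int_{\mathcal B}\Pi\,d\mu\Big\rangle\le C\nu y.$$

*Proof.* We use setting (a), and may assume that $\mathcal B$ contains the circle $|w|=\kappa$.

*Step 1: the configuration is close to an instanton.* Put $Z(w)=X(w)-X_0-X_1w-X_{-1}\bar w$. Let $\mathcal G$ be the event on which:

* $A\le\Lambda^3$;
* $\sup_{\mathcal B}|Z|\le\Lambda^2$;
* $|M_f-\langle M_f\rangle|\le C$ for $f=1$, $(1+\operatorname{Re}\zeta^2)/2$ and $(1+\operatorname{Im}\zeta^2)/2$.

The form $|Z(w)|^2$ has trace $O(\Lambda)$. It involves only the modes $|n|\ge2$, on which $Q\le\frac12\sum|n||X_n|^2$. We can therefore add $c|Z(w)|^2/\Lambda$ to $Q$ in the proof of (20). A union bound over a net of $g^C$ points, together with (12) and (20), gives
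$$\langle e^{-2A};\mathcal G^c\rangle\le e^{-\gamma/2-c\Lambda^3}.$$
Since $\gamma+\sigma\le2g$ and $\mu(\mathcal B)\le g^C$, the event $\mathcal G^c$ contributes negligibly.

On $\mathcal G$, the zeroth and second Fourier coefficients of $A(\kappa\zeta)$ are $\gamma+O(\Lambda)$ and $O(\Lambda)$. Hence $\sigma=\gamma+O(\Lambda^4)$ and $|X_1X_{-1}|\le C\Lambda^2\sqrt\gamma$. By the symmetry $u\to\bar u$, it suffices to treat the part $\mathcal G^+$ on which
$$|X_1|^2=\gamma+O(\Lambda^4),\qquad|X_{-1}|\le C\Lambda^2.$$

There $X(w)=X_1w+O(\Lambda^2)$ on $\mathcal B$, and this also holds in $C^1$ on $|w|\le1/2$. A change of variables on that smaller disc, with $A\ge c\gamma$ outside it, gives $\int_{\mathcal B}\Pi\,d\mu\le C$. By (4), it remains to prove
$$\langle e^{-2A};\mathcal G^+\rangle\le Ce^{-\gamma/2}.\tag{23}$$

*Step 2: removing the instanton.* Multiplication by $b$ shifts the index $n$. Therefore
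$$S(bu)-S(u)=\tfrac12(A+I)+\int\dot\psi\,d\phi+\tfrac12\int\dot\psi^2+\iint k\,\bar u_su_t,\tag{24}$$
where $|k|\le|\epsilon|J_1|b(s)-b(t)|$. By (15), the left side of (23) is at most
$$\big\langle e^{-2|X_{-1}|^2-(A+I')/2-\mathcal R};\ bu\in\mathcal G^+\big\rangle,\qquad\mathcal R=\tfrac12(I-I')+\int\dot\psi\,d\phi+\iint k\,\bar u_su_t.\tag{25}$$
On this event $A=\gamma+O(\Lambda^4)$ and $|I'|\le Q\le C\Lambda^4$.

We bound the exponential moments of order $36$ of the three terms of $-\mathcal R$. By (7) and (17), the first is bounded and the second is at most $e^{C/y}$. For the third, use (6), (11) and (19) with the coupling $J+72|\epsilon|J_1$. The logarithm of the moment is at most
$$C|\epsilon|\int_0^\infty\frac{\min(t,\,y\ln(2+t/y))}{t^2+h^2}\Big(\Lambda^{20}+\ln_+\frac ht\Big)dt\le C\Lambda^{-9}.$$

Let $\mathcal T$ be the event on which:

* $M_1\ge\langle M_1\rangle-C$;
* $|A(\kappa\zeta)-\gamma|+|V(\zeta)|^2\le\Lambda^6$ for all $\zeta$;
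* if $y\le1$, then $\sup_{|t-x|\le g}|X(t)-X(x)|\le\Lambda^4$.

We have $\mathbb P(\mathcal T^c)\le e^{-c\Lambda^5}$. For the first two conditions, use (12), (13) and a net. For the third, use chaining: the increments of $X$ are sub-Gaussian with variance at most $C\min(g|s-t|,\Lambda)$. By Cauchy–Schwarz, $\mathcal T^c$ contributes at most $e^{-\gamma/2+C\Lambda^4-c\Lambda^5}$ to (25).

If $y\le1$, then on $\mathcal T$ the phase varies by at most $C\Lambda^4/\sqrt g$ on $|t-x|\le g$. That part of $\int\dot\psi\,d\phi$ is therefore bounded, and the rest is a current $B$ with $[B]\le1$. Thus $\|e^{-\mathcal R}1_{\mathcal T}\|_{12}\le C$ throughout $\mathcal S$.

*Step 3: only one component of $X$ fluctuates.* On $\mathcal T\cap\{bu\in\mathcal G^+\}$ we have $|U|\le C\Lambda^6$. By (19), the component of $V$ along $X_0$ is $O(\Lambda^{-4})$, and (16) gives $I'=O(1)$. In particular, the modes $\pm1$ contribute at most $2|X_{-1}|^2+C$ to $Q/2$.

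Group the other modes into the blocks $2\le|n|<64$ for $i=0$, and $64^i\le|n|<64^{i+1}$ for $i\ge1$. Let $Q_i^*$ be the contribution of block $i$ to $Q$ from one real component of $V$, maximised over the direction of that component. Since $A\ge\gamma+\langle Q\rangle-Q-C$, the integrand in (25) is at most
$$Ce^{-\gamma/2-\langle Q\rangle/2}\,e^{-\mathcal R}\prod_ie^{Q_i^*/2}.$$

For a fixed direction, block $i$ has trace $t_i\le C$ and eigenvalues at most $(1+2|\epsilon|)/\min|n|$. Maximising over only $2^{i+3}$ equally spaced directions loses at most a factor $\cos^{-2}(\pi2^{-i-4})$. Take $p_0=3/2$ and $p_i=2^{i+2}$ for $i\ge1$. Then (9) gives
$$\ln\|e^{Q_i^*/2}\|_{p_i}\le\tfrac12t_i+C(i+1)2^{-i}.$$
Since $\sum1/p_i+1/12=1$, Hölder's inequality proves (23), provided that $\sum t_i\le\langle Q\rangle+C$.

To check this, let $\sigma_\Gamma(y')$ be the mean of $\sigma$ for one component of $\Gamma$. By (8), $\sigma_\Gamma\le\min(2+C|\epsilon|,Cgy')$. Let $\mathrm{Gr}$ be the Green function of $|w|\le\kappa$ with pole $z$. Green's formula gives
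$$\sum t_i-\langle Q\rangle\le\int\mathrm{Gr}\,(\sigma_\Gamma-\langle\sigma\rangle)\,d\mu.$$
By (18), the bracket is at most $C\Lambda^{-18}+C\min(gy',1/gy')^{1/2}$. The integral is bounded, because $\int\mathrm{Gr}\,d\mu\le C\Lambda$ and $\int\mathrm{Gr}\,dx'\le y'$. ∎

## Fluctuations of the winding number

**Lemma 4.** *Let $\tau(z)$ be stationary and odd under reflection about $x$, with $|\tau|\le C\Pi$. Suppose that*
$$d(R)\le e^{-\gamma/4+C\Lambda^2}(y/R)^{2/3}\qquad(R\ge g^2y)\tag{26}$$
*for each $z\in\mathcal S$. Then $\big\langle(\int_{\mathcal S}\tau\,d\mu)^2\big\rangle\le CLg\nu$.*

*Proof.* Apply (10) to $O(x)=\int\tau\,dy/y^2$, with $R=e^{\Lambda^3}y_1$. By (4) and (26), the series in (10) is at most $e^{-g/4+C\Lambda^2}(y_1/R)^{1/6}$, which is negligible.

Expand $R^{-1}\|\int_0^RO\|_2^2$ as an integral over pairs of points. By Proposition 3, pairs within hyperbolic distance $C_1\Lambda$ contribute at most $C\int\nu\,dy/y\le Cg\nu$. By (21), the other pairs contribute at most $Re^{-g+C\Lambda^2}\le\nu$. ∎

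**Upper bound.** Choose a doubly regular model with coupling in $[g-1,g]$ and $-\Lambda^{-30}\le\epsilon\le0$. By monotonicity it suffices to bound $\chi$ for that model.

Let $\vartheta$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Stokes' formula for $\vartheta(A)\,d\arg X$ gives
$$2\pi W=\int_{y\le y_2}\tau\,d\mu+\int_{y=y_2}\vartheta(A)\,\partial_x\arg X\,dx,\qquad\tau=\tfrac12\vartheta'(A)\big(|X_1|^2-|X_{-1}|^2\big).$$
Both integrands are odd under reflection.

Truncating the integrals that define $X_0$ and $X_{\pm1}$ to $|t-x|\le R$ changes them by at most $C\sqrt g\,y/R$. Put $n(y)=\|(1+\sigma)1_{A\le4}\|_2$. Then $\|\tau\|_2\le Cn(y)$, and $d(R)\le Cn(y)\sqrt g\,y/R$ for $R\ge C\sqrt g\,y$. With (20) this verifies (26). With (10) it also gives
$$\mathcal N(\tau(\cdot+iy))\le Cg^{1/4}\sqrt y\,n(y).$$

The contributions to $\sqrt\chi$ are as follows.

* The strip $\mathcal S$ gives at most $C\sqrt{g\nu}$, by Lemma 4.
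* The heights $y\le\Lambda^{-3}$ give $o(\sqrt\nu)$, by (22).
* For $y_1\le y\le y_2$, (20) in setting (b) gives $n(y)\le g^{o(1)}\sqrt{\nu y}$. Since $\ln(y_2/y_1)\le\Lambda^{20}$, these heights give at most $g^{1/4+o(1)}\sqrt\nu$.
* The boundary integrand has norm at most $C/y_2$, and $d(R)\le C\sqrt g/R$ for $R\ge C\sqrt g\,y_2$. By (10) and Proposition 2, it gives at most $Cg^{1/4}y_2^{-1/2}=g^{1/4+o(1)}\sqrt\nu$.

Hence $\chi\le Cg\nu$.

**Lower bound.** Now take $\epsilon=0$ and a regular coupling in $[g,g+1]$. We must exclude the possibility that the instantons screen each other. In the spirit of the Chapman–Robbins bound [17], we build an observable whose covariance with $W$ is known exactly.

Put $B=\frac12I+\int\dot\psi\,d\phi$. As in (24),
$$S(b^{\pm1}u)-S(u)=\tfrac12A+\tfrac12\int\dot\psi^2\pm B.$$
For $1\le y\le y_1$, define $\tau^\pm$ by
$$\tau^\pm(b^{\pm1}u)=\gamma\,e^{-2\sigma(u)-|B(u)|\pm B(u)}.$$
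Set $\tau=\tau^+-\tau^-$ at these heights and $\tau=0$ elsewhere. Reflection exchanges $\tau^+$ and $\tau^-$. Also $0\le\tau^\pm\le\gamma e^{-2A}$, because $\sigma(u)\ge A(b^{\pm1}u)$.

By (15), $\langle W\tau^\pm\rangle=\langle(W\pm1)\Xi\rangle$, with the *same* function
$$\Xi=\gamma\exp\Big(-2\sigma-|B|-\tfrac12A-\tfrac12\int\dot\psi^2\Big)$$
for both signs. Lemma 1 and (7) give $\langle|B|\rangle\le C$. By Jensen's inequality and (4),
$$\langle W\tau\rangle=2\langle\Xi\rangle\ge c\gamma e^{-\gamma/2}\ge c\nu y.$$
Integrating over the strip gives $\langle W\int_{\mathcal S}\tau\,d\mu\rangle\ge cLg\nu$.

It remains to check (26). We have
$$B(\bar bu)=B(u)-\tfrac12\big(|X_0|^2+|X_1|^2\big)-\int\dot\psi^2.$$
So $\tau^+$ is $\gamma e^{-2A}$ times a bounded Lipschitz function of $B$, $|X_0|^2$, $|X_1|^2$ and $|X_2|^2$. Truncation at distance $R$ changes the last three by at most $Cgy/R$.

For $B$, use $\frac12I=\iint J_0\sin(\psi_s-\psi_t)\sin(\phi_s-\phi_t)$. The discarded pairs with one point within $R/2$ of $x$ contribute at most $Cg(y/R)\ln(R/y)$ in absolute value. The remaining discarded terms form a current $B'$ with $[B']\le C\sqrt g\,y/R$. By (7), the total truncation error has $L^{2g}$ norm at most $g^C(y/R)^{2/3}$. Hölder's inequality and (20) now give (26). The case of $\tau^-$ is symmetric.

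Lemma 4 and the Cauchy–Schwarz inequality yield
$$\langle W^2\rangle\ge\frac{(cLg\nu)^2}{CLg\nu}\ge c'L\,g^3e^{-g/2}.$$
By monotonicity this also holds at the original coupling. The theorem is proved. ∎

## Conclusion

In the Ambegaokar–Eckern–Schön model at large conductance, low temperature and integer gate charge, charge quantisation leaves a quantum capacitance $C_q\asymp g^{-3}e^{g/2}C_{\rm geo}$. Each of the three powers of $g$ in (3) has its own origin. One comes from the flow between the times $1/g$ and $1$. One comes from the position and size of the instanton. One counts the scales that contribute.

The threshold $g_0$ produced by the proof is very large, and the constants are not optimised. The prediction $\chi/(g^3e^{-g/2})\to1$ of [9] is not proved here. We have also not treated non-integer gate charge, where the weights are complex, or the real-frequency response that determines the charge relaxation resistance.
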